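# The Deterministic Complexity of Lagrangian Hessian Methods for Large Non-Convex Min-Max Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the number of evaluation points needed to find an $\varepsilon$-stationary point of the maximum of $m$ possibly non-convex functions of $n$ variables. The functions have bounded, Lipschitz continuous Hessians, and their maximum is bounded below. The methods considered see all values and gradients but, like sequential quadratic programming, obtain second derivatives only through Hessians of the Lagrangian.

With one such Hessian per point, $O(\min\{\varepsilon^{-2},(\ln m)^{1/3}\varepsilon^{-5/3}\})$ points suffice. For small $\varepsilon$, $m\ge\varepsilon^{-20}$ and $n\ge\varepsilon^{-6}$, every deterministic method needs this many points in the worst case, up to a constant factor, even with $\sqrt m$ Lagrangian Hessians per point. A separate quadratic model for each function gives the bound $O(\varepsilon^{-3/2})$, and is therefore strictly more powerful on this class of problems.

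## KEY WORDS

min-max problem, sequential quadratic programming, non-convex optimization, evaluation complexity, lower bounds.

## 1. INTRODUCTION

This paper concerns the problem

$$\mathbf P:\quad \min_{x\in\mathbb R^n}\psi(x),\qquad \psi(x)\triangleq\max_{j\in\underline m}f^j(x),\tag{1.1}$$

where $\underline m\triangleq\{1,\dots,m\}$ and $m\ge2$. The $f^j$ have bounded, Lipschitz continuous Hessians and need not be convex, and $\psi$ is bounded below. Let $\Sigma$ be the unit simplex in $\mathbb R^m$, and let $l(x,\mu)\triangleq\sum_j\mu^jf^j(x)$. Adapting the terminology of [14], we call $x$ an *$\varepsilon$-Danskin point* if some $\mu\in\Sigma$ satisfies

$$\|\nabla_xl(x,\mu)\|\le\varepsilon,\qquad \psi(x)-l(x,\mu)\le\varepsilon.\tag{1.2}$$

Up to a factor of two, this is the usual test that the linearized problem allows a decrease of at most $\varepsilon$ in the unit ball [4].

Second derivatives enter algorithms for **P** in two ways. Sequential quadratic programming (SQP) and related methods linearize every $f^j$ and use the single matrix $l_{xx}(x,\mu)$; see [7, 8]. Polak, Mayne and Higgins [14] instead keep a quadratic model of every $f^j$. They show that, under suitable assumptions, this gives unit steps near a solution and, for convex problems, scale invariance. We ask whether separate models also have an advantage that no redesign of SQP can remove, whatever its subproblems, multiplier estimates or correction steps.

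The relevant earlier results are as follows. Linearization methods need $O(\varepsilon^{-2})$ evaluations [4, 15]. For a single smooth function, cubic regularization needs $O(\varepsilon^{-3/2})$ evaluations [13], and this order is optimal for functions with Lipschitz Hessians [3]. The same order is attained for composite problems when all component Hessians are available [5, 11]. The convex case is studied in [6]. For methods based on the Lagrangian Hessian, the closest result known to us is the $O(\varepsilon^{-7/4})$ bound of Hinder and Ye [9] for approximate Fritz John points of inequality constrained problems. The recent second order lower bounds in [16, 17] concern a different class, saddle functions that are strongly concave in the inner variable. We know of no published lower bound that separates the two kinds of second order information for non-convex **P**.

We show that the complexity of Lagrangian Hessian methods is governed by

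$$\min\{\varepsilon^{-2},\ (\ln m)^{1/3}\varepsilon^{-5/3}\}.\tag{1.3}$$

Section 2 gives an algorithm that attains the second term for all $m$ and $n$, with one Lagrangian Hessian per point. It needs no strict complementarity, independence or second order condition.

Sections 3 and 4 contain the main result. If $\varepsilon$ is small, $m\ge\varepsilon^{-20}$ and $n\ge\varepsilon^{-6}$, then every deterministic method needs a constant multiple of (1.3) points in the worst case. This remains true when $\sqrt m$ adaptively chosen Lagrangian Hessians, which may be Hessians of individual functions, are allowed at each point. In this range the optimal exponent is thus $5/3$ for polynomially many functions. When $\ln m\ge1/\varepsilon$, Lagrangian Hessians do not improve on the order attained with gradients alone.

The Appendix recalls the known $O(\varepsilon^{-2})$ and $O(\varepsilon^{-3/2})$ bounds in our setting. We count evaluation points, not arithmetic operations. We do not determine the complexity for randomized methods or for smaller $m$ and $n$.

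## 2. THE ALGORITHM

We normalize the problem as follows. Other constants can be accommodated by multiplying all the $f^j$, and $\varepsilon$, by a common factor.

**Assumption 2.1:** For all $j\in\underline m$ and $x,x'\in\mathbb R^n$, $\|f^j_{xx}(x)\|\le1$ and $\|f^j_{xx}(x)-f^j_{xx}(x')\|\le\|x-x'\|$. ■

**Assumption 2.2:** $\psi(0)-\inf\psi\le1$. ■

Let $\varepsilon\in(0,1/16]$, and set

$$\gamma\triangleq\frac{\varepsilon}{4\ln m},\qquad r\triangleq\frac{(\varepsilon\gamma)^{1/3}}2,\qquad\lambda\triangleq\frac{\varepsilon}{4r}.\tag{2.1}$$

Since $\gamma\le\varepsilon/2$, we have $r^2\le\varepsilon/16$ and $r\le1/16$. The merit function and multipliers come from the classical exponential smoothing [2]:

$$\psi_\gamma(x)\triangleq\gamma\ln\sum_je^{f^j(x)/\gamma},\qquad\mu^j(x)\triangleq e^{(f^j(x)-\psi_\gamma(x))/\gamma}.\tag{2.2}$$

Note that $\psi\le\psi_\gamma\le\psi+\varepsilon/4$. Steps are computed from the model

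$$\phi_x(h)\triangleq\frac\gamma4\ln\sum_j\mu^j(x)e^{4\langle\nabla f^j(x),h\rangle/\gamma}+\frac12\langle h,(l_{xx}(x,\mu(x))+\lambda I)h\rangle.\tag{2.3}$$

The factor 4 ensures that a large change in the multipliers forces a large decrease in $\psi_\gamma$, even when $l_{xx}$ is indefinite.

**Algorithm 2.1.**

*Data:* $\varepsilon\in(0,1/16]$.

*Step 0:* Set $x_0=0$ and $i=0$.

*Step 1:* Find $h_i$ with $\|h_i\|\le r$ and $\phi_{x_i}(h_i)\le0$, such that $\|h_i\|=r$ or $\|\nabla\phi_{x_i}(h_i)\|\le\varepsilon/4$.

*Step 2:* Set $x_{i+1}=x_i+h_i$.

*Step 3:* If $\psi_\gamma(x_i)-\psi_\gamma(x_{i+1})<\varepsilon r/32$, return $x_{i+1}$. Otherwise increase $i$ by one and repeat from Step 1. ■

Step 1 requires no global minimization and no new evaluations. One may apply a short-step gradient method to $\phi_{x_i}$ from $h=0$, stopping when the gradient is small or the path meets the boundary of the ball.

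**Lemma 2.1:** Suppose that Assumption 2.1 holds and $\|h\|\le r$. Let $\mu=\mu(x)$, and let $\nu\in\Sigma$ be proportional to $(\mu^je^{4\langle\nabla f^j(x),h\rangle/\gamma})_j$. Then

$$\psi_\gamma(x)-\psi_\gamma(x+h)\ge-\phi_x(h)+\frac\lambda4\|h\|^2+\frac\gamma{16}\|\nu-\mu\|_1^2.\tag{2.4}$$

**Proof:** Define

$$K(t)\triangleq\ln\sum_j\mu^je^{t\langle\nabla f^j(x),h\rangle/\gamma},\qquad R^j\triangleq f^j(x+h)-f^j(x)-\langle\nabla f^j(x),h\rangle.$$

The Cauchy–Schwarz inequality gives

$$\psi_\gamma(x+h)-\psi_\gamma(x)\le\frac\gamma2K(2)+\frac\gamma2\ln\sum_j\mu^je^{2R^j/\gamma}.\tag{2.5}$$

Hoeffding's lemma states that $\ln\mathbb Ee^X\le\mathbb EX+a^2/8$ when $X$ lies in an interval of length $a$. Since $|R^j|\le\|h\|^2/2$, the last term in (2.5) is at most

$$\frac12\langle h,l_{xx}(x,\mu)h\rangle+\frac{\|h\|^3}6+\frac{\|h\|^4}{4\gamma}\le\frac12\langle h,l_{xx}(x,\mu)h\rangle+\frac\lambda4\|h\|^2.\tag{2.6}$$

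Next let $A\triangleq\sum_j\sqrt{\mu^j\nu^j}=e^{K(2)-K(4)/2}$. Again by Cauchy–Schwarz, $\|\nu-\mu\|_1^2\le4(1-A^2)\le-8\ln A$. Hence

$$\frac\gamma2K(2)\le\frac\gamma4K(4)-\frac\gamma{16}\|\nu-\mu\|_1^2.\tag{2.7}$$

Combining (2.5)–(2.7) proves (2.4). ■

**Theorem 2.2:** Under Assumptions 2.1 and 2.2, Algorithm 2.1 returns an $\varepsilon$-Danskin point after evaluations at no more than $104(\ln m)^{1/3}\varepsilon^{-5/3}+2$ points.

**Proof:** Every iteration but the last reduces $\psi_\gamma$ by at least $\varepsilon r/32$, and the total reduction is at most $1+\varepsilon/4$. This gives the count.

Let $x,h,\mu,\nu,K$ refer to the last iteration. The three terms on the right of (2.4) are non-negative, so each is smaller than $\varepsilon r/32$. Therefore

$$\phi_x(h)>-\varepsilon r/32,\qquad\|h\|<r,\qquad r\|\nu-\mu\|_1<\varepsilon/4.$$

By Step 1, the vector $\nabla\phi_x(h)=\nabla_xl(x,\nu)+l_{xx}(x,\mu)h+\lambda h$ has norm at most $\varepsilon/4$. Consequently

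$$\|\nabla_xl(x+h,\nu)\|\le\varepsilon/4+\lambda r+r\|\nu-\mu\|_1+r^2/2\le\varepsilon.$$

For the second inequality in (1.2), let $u\triangleq\langle\nabla_xl(x,\nu),h\rangle$. The bounds on $\nabla\phi_x(h)$ and $\phi_x(h)$ give

$$u\le\varepsilon r/4+r^2,\qquad\gamma K(4)\ge-5\varepsilon r/8-2r^2.$$

From the definition of $\nu$,

$$l(x,\nu)+4u=\psi_\gamma(x)+\gamma K(4)+\gamma\sum_j\nu^j\ln\nu^j\ge\psi_\gamma(x)+\gamma K(4)-\varepsilon/4.$$

It follows that

$$l(x+h,\nu)\ge l(x,\nu)+u-\frac{r^2}2\ge\psi_\gamma(x)-\frac\varepsilon4-\frac{11}8\varepsilon r-\frac{11}2r^2\ge\psi_\gamma(x)-\varepsilon.$$

Since $\psi(x+h)\le\psi_\gamma(x+h)\le\psi_\gamma(x)$, the proof is complete. ■

## 3. THE LOWER BOUND (One Stage)

The hard problem consists of stages, each of which holds a method for $T$ points. We first give an informal description.

A stage contains a chain of $T$ coordinates hidden among many others. Along the chain the Lagrangian behaves like

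$$-2\sigma_1-\sum_t\sigma_t^2+\sum_t\nu_t(\sigma_t^2-\sigma_{t+1}),\qquad\sigma_t\ge0.$$

Approximate stationarity forces $\nu_1>1$, then $\nu_2>1$, and so on. Errors do not accumulate, and the force at the end of the chain cannot be balanced. The links of the chain enter the functions with signs that cancel in every Lagrangian Hessian already requested. Stages are joined by flat switching functions, a device taken from [3].

In this section and the next, $C$ denotes an absolute constant that may change from line to line. Fix integers $1\le b\le T\le D$ and $Q\ge1$, and set

$$\theta\triangleq\sqrt{b/T},\quad\Lambda\triangleq528/\theta,\quad B\triangleq10^5T,\quad M\triangleq10^5\Lambda T,\quad\eta\triangleq\frac1{1000\Lambda B},\tag{3.1}$$

$$J\triangleq\lceil8\theta^{-2}e^bD\ln(34D/\theta)\rceil.\tag{3.2}$$

The first lemma is a variant of known results on random sign polytopes [10].

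**Lemma 3.1:** There is a $J\times D$ matrix with entries $a_{ki}=\pm1$ such that, for all $g\in\mathbb R^D$ and all $I\subset\underline D$ with $|I|\le T$,

$$\max_{k\in\underline J}\Lambda\sum_{i=1}^Da_{ki}g^i\ge132\sum_{i\in I}|g^i|.\tag{3.3}$$

**Proof:** Let $|g|_T$ be the sum of the $T$ largest numbers $|g^i|$. Fix $g\ne0$, let $I$ index these entries, and let $a$ be a uniformly random sign vector. Put

$$Y=\sum_{i\in I}a^ig^i,\qquad Z=\prod_{i\in I}(1+\theta a^i\operatorname{sgn}g^i).$$

Then $Z\ge0$, $\mathbb EZ=1$, $\mathbb EZ^2\le e^b$, $\mathbb E[ZY]=\theta|g|_T$ and $Y\le|g|_T$. Hence the event $\mathcal E=\{Y\ge\theta|g|_T/2\}$ satisfies $\mathbb E[Z1_{\mathcal E}]\ge\theta/2$. By Cauchy–Schwarz its probability is at least $\theta^2e^{-b}/4$. The sum over $i\notin I$ is symmetric and independent of $Y$. Thus $\langle a,g\rangle\ge\theta|g|_T/2$ with probability at least $\theta^2e^{-b}/8$.

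At most $(33D/\theta)^D$ points of $[-1,1]^D$ have coordinates that are multiples of $\theta/(16D)$. By (3.2) and a union bound, there are $J$ sign vectors such that each of these grid points satisfies the last inequality for one of them. Take these vectors as rows.

If $|g|_T=1$, some grid point lies within $\theta/16$ of $g$ in the $\ell_1$ norm. Some row therefore has inner product at least $15\theta/32-\theta/16\ge\theta/4$ with $g$. Homogeneity gives (3.3). ■

A stage depends on the following data, which will be hidden from the method.

**Assumption 3.1:**

(i) The vectors $v_1,\dots,v_T\in\mathbb R^D$ are orthonormal, and $\|v_t-e_{i_t}\|\le\eta$ for some coordinate vectors $e_{i_t}$.

(ii) $P_1,\dots,P_T$ are orthogonal projections in $\mathbb R^D$ whose ranges are orthogonal to one another and to every $v_t$.

(iii) $\xi_1,\dots,\xi_T\in[-1,1]^Q$, and there is a $\kappa\in\underline Q$ with $|\xi_t^\kappa|=1$ for all $t$. ■

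The indices $i_t$ are necessarily distinct. The variables of a stage are $y=(q,s,p)\in\mathbb R^{3D}$ and $z\in\mathbb R$. Write

$$P\triangleq\sum_t(P_t+v_tv_t^{\mathsf T}),\qquad\sigma_t\triangleq s^{i_t},\qquad\pi\triangleq\langle v_T,p\rangle,$$

$$\ell_t\triangleq\langle v_{t-1},p\rangle-\langle v_t,q\rangle\quad(t\ge2).$$

Let $\{c^j(y)\}$ consist of the following functions, for $i\in\underline D$, $k\in\underline J$ and $\kappa\in\underline Q$:

$$-2Mq^i,\qquad M(q^i-s^i),\tag{3.4}$$

$$\Lambda\sum_{i=1}^Da_{ki}\big((s^i)^2-p^i\big),\tag{3.5}$$

$$\Lambda\sum_{t=2}^Ta_{kt}\xi_t^\kappa\ell_t^2,\tag{3.6}$$

$$\Lambda\sum_{t=1}^Ta_{kt}\xi_t^\kappa\|P_ts\|^2.\tag{3.7}$$

Put $V\triangleq\max_jc^j(y)$. By Lemma 3.1 and Assumption 3.1(iii), $V\ge0$ and

$$\max\Big\{\sum_t|\sigma_t^2-p^{i_t}|,\ \sum_t\ell_t^2,\ \sum_t\|P_ts\|^2\Big\}\le\frac V{132}.\tag{3.8}$$

Fix a $C^\infty$ function $\chi$ that equals 0 on $(-\infty,1]$, equals 1 on $[2,\infty)$, and has $0<\chi'\le2$ on $(1,2)$. For a vector or scalar $v$, define

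$$\Omega_a(v)\triangleq a^2\int_0^{\|v\|^2/a^2}\chi(\tau)\,d\tau,\qquad\Gamma(v)\triangleq\|v\|^2-\Omega_{2B}(v).$$

Then $\nabla\Omega_a(v)=2\chi(\|v\|^2/a^2)v$, and

$$(\|v\|^2-2a^2)_+\le\Omega_a(v)\le\chi(\|v\|^2/a^2)\|v\|^2.$$

Also $0\le\Gamma(v)\le\|v\|^2$, with $\Gamma(v)=\|v\|^2$ for $\|v\|\le2B$.

For a parameter $\alpha\in[0,1]$, the functions of the stage are $E+c^j$, where

$$E(y,z;\alpha)\triangleq\Omega_B(y)-\alpha\Gamma(Ps+v_1)-T\chi\Big(\frac\pi T\Big)\chi\Big(\frac32+\frac z{8T}\Big)-\operatorname{sgn}(z)\,\Omega_{2T}(z).\tag{3.9}$$

We call the second term the *gain* and the last two the *exit terms*. Note that

$$-\partial_zE=\frac18\chi\Big(\frac\pi T\Big)\chi'\Big(\frac32+\frac z{8T}\Big)+2|z|\chi\Big(\frac{z^2}{4T^2}\Big)\ge0.\tag{3.10}$$

The maximum of the stage functions is $\Psi\triangleq E+V$. Finally, put $\beta\triangleq\chi(\|y\|^2/B^2)$ and $U\triangleq V/4+\beta\|y\|^2$. Then

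$$\|y\|^2\le2B^2+\beta\|y\|^2,\qquad\pi\le\|y\|\le\sqrt2B+\sqrt U.\tag{3.11}$$

The main result of this section is Proposition 3.4. It rests on two estimates.

**Lemma 3.2:** Under Assumption 3.1, for every $y$,

$$\|Ps\|^2\le V/12+8T+6T\|y\|^2/B^2+4\pi.\tag{3.12}$$

**Proof:** Let $\delta=\eta\|y\|$. By (3.4), $q^i\le s^i+V/M$. Hence, for $t\ge2$,

$$p^{i_{t-1}}\le\ell_t+\sigma_t+V/M+2\delta\le1+(\ell_t^2+\sigma_t^2)/2+V/M+2\delta.$$

Also $p^{i_T}\le\pi+\delta$. Sum these inequalities, and use (3.8) and $M\ge132T$, to obtain

$$\sum_t\sigma_t^2\le5V/132+2T+4T\delta+2\pi.$$

Now $\|Ps\|^2=\sum_t(\|P_ts\|^2+\langle v_t,s\rangle^2)$ and $\langle v_t,s\rangle^2\le2\sigma_t^2+2\delta^2$. Thus

$$\|Ps\|^2\le V/12+4T+8T\delta+2T\delta^2+4\pi.$$

The result follows from $8\delta\le4+4\delta^2$ and $\eta\le1/B$. ■

Call a probability vector $\mu$ *admissible* at $y$ if $V-\sum_j\mu^jc^j(y)\le T$. For such a vector, define

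$$L\triangleq E+\sum_j\mu^jc^j,\qquad\rho\triangleq\|\nabla_{(y,z)}L\|.$$

**Lemma 3.3:** Under Assumption 3.1, if $\mu$ is admissible, then

$$U\le2\rho\|y\|+73T+12\pi.\tag{3.13}$$

**Proof:** Differentiate along $d=(2q,s,2p)$. The derivative of $M(q^i-s^i)$ is its value plus $Mq^i$, and $Mq^i\ge-V/2$. The derivative of every other $c^j$ is $2c^j$ or $4c^j$. In all cases it is at least $V/2-4(V-c^j)$. The derivative of $\sum_j\mu^jc^j$ is therefore at least $V/2-4T$.

The derivative of $\Omega_B$ is at least $2\beta\|y\|^2$. That of the exit terms is at least $-8T$, since $\chi'(\pi/T)$ vanishes unless $T<\pi<2T$. By (3.11), (3.12) and $18T\le B^2$, that of the gain is at least

$$-2\|Ps\|^2-2\|Ps\|\ge-3\|Ps\|^2-1\ge-V/4-61T-\beta\|y\|^2-12\pi.$$

Adding gives $\langle\nabla_yL,d\rangle\ge U-73T-12\pi$. Since $\|d\|\le2\|y\|$, (3.13) follows. ■

**Proposition 3.4:** There are absolute constants $C_0\ge1$ and $c_0>0$ such that the following hold under Assumption 3.1.

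(i) If $z\le2T$, then $\Psi\ge-C_0T$.

(ii) If $\mu$ is admissible, then $|\Psi|\le C_0(T+T\rho+\rho^2)$.

(iii) If $\mu$ is admissible and $\alpha=1$, then $\rho\ge c_0$.

**Proof:** By Lemma 3.2,

$$\Gamma(Ps+v_1)\le2\|Ps\|^2+2\le V/6+18T+12T\|y\|^2/B^2+8\|y\|.\tag{3.14}$$

(i) For $z\le2T$ the exit terms sum to at least $-T$. Hence

$$\Psi\ge(\|y\|^2-2B^2)_+-19T-12T\|y\|^2/B^2-8\|y\|.$$

This is at least $-67T-16B$ when $\|y\|\le2B$, and at least $-19T$ otherwise.

(ii) By (3.11) and (3.14), $|\Psi|\le C(T+U)+\Omega_{2T}(z)$. By (3.11) and (3.13),

$$U\le(2\rho+12)(\sqrt2B+\sqrt U)+73T,$$

so $U\le C(T+T\rho+\rho^2)$. By (3.10), $\Omega_{2T}(z)\le|z|\rho/2$, and $|z|\le\rho/2$ whenever $|z|>3T$. Thus $\Omega_{2T}(z)\le3T\rho/2+\rho^2/4$.

(iii) Let $c_0$ be the smaller of $10^{-5}$ and the minimum of $\chi'/8$ on $[9/8,15/8]$. Suppose that $\rho<c_0$. Then (3.10) gives first $|z|\le3T$, and then $\pi<2T$. By (3.11) and (3.13),

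$$U\le2\sqrt2\rho B+U/2+2\rho^2+97T,$$

so $U\le200T$. Since $\beta=0$ for $\|y\|\le B$ and $\beta=1$ for $\|y\|^2\ge2B^2$, we obtain

$$V\le800T,\qquad\|y\|\le\sqrt2B,\qquad\|\nabla\Omega_B(y)\|\le400T/B=0.004.\tag{3.15}$$

In particular, the gain equals $-\|Ps+v_1\|^2$ near $y$.

We now examine $\nabla_yL$ in the coordinates $i_t$. In $\sum_j\mu^jc^j$, let $A_t\ge0$, $F_t\ge0$ and $\nu_t\in[-\Lambda,\Lambda]$ be the coefficients of $-q^{i_t}$, $q^{i_t}-s^{i_t}$ and $\sigma_t^2-p^{i_t}$ that arise from (3.4) and (3.5). Apart from $\Omega_B$, there are four other contributions:

- The functions (3.6) give $\sum_{t\ge2}G_t(-v_t,0,v_{t-1})$ for some scalars $G_t$. This vector has norm at most $4\Lambda\|y\|$.
- The functions (3.7) give an $s$-component of norm at most $2\Lambda\|y\|$, orthogonal to every $v_t$.
- The gain gives the $s$-component $-2(Ps+v_1)$.
- The exit terms give a $p$-component $-\tau v_T$, with $0\le\tau\le2$.

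Their norms sum to at most $10\Lambda B$. Pairing them with $v_t$ instead of $e_{i_t}$ therefore causes an error of at most $0.01$. Replacing $\langle v_t,s\rangle$ by $\sigma_t$ causes a further error below $0.001$. Using (3.15) and $\rho<10^{-5}$, the $q$-, $s$- and $p$-components give

$$|F_t-A_t-G_t|\le0.1\quad(t\ge2),\tag{3.16}$$

$$|2(\nu_t-1)\sigma_t-F_t-2\cdot1_{\{t=1\}}|\le0.1,\tag{3.17}$$

$$|G_{t+1}-\nu_t|\le0.1\quad(t<T),\qquad|\nu_T+\tau|\le0.1.\tag{3.18}$$

By (3.4), $\sigma_t\ge-3V/(2M)\ge-1200T/M$. Hence $\sigma_t\le0$ implies $|2(\nu_t-1)\sigma_t|\le0.05$. It follows from (3.17) that, if $t=1$ or $F_t\ge1/2$, then $\sigma_t>0$ and $\nu_t>1$.

If $\nu_t>1$ and $t<T$, then (3.18) and (3.16) give $F_{t+1}\ge0.8$. By induction, $\nu_T>1$. This contradicts (3.18). ■

## 4. THE LOWER BOUND (Many Stages)

**Definition 4.1:** A *Lagrangian Hessian method* is given $\varepsilon$, $m$ and $n$, and generates points $x_1,x_2,\dots$. At $x_k$ it receives $f^j(x_k)$ and $\nabla f^j(x_k)$ for all $j$. It may then request $l_{xx}(x_k,\mu)$ for at most $\sqrt m$ vectors $\mu\in\mathbb R^m$. Each point and each request is an arbitrary deterministic function of all previous answers. The point returned counts as one of the $x_k$. ■

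Take $W$ stages, each with its own data, and let $N\triangleq WT$. Stage $w$ has variables $y_w\in\mathbb R^{3D}$ and $u_w\in\mathbb R^{N+1}$, and a hidden unit vector $\zeta_w\in\mathbb R^{N+1}$. Put

$$z_w\triangleq\langle\zeta_w,u_w\rangle,\qquad\alpha_1\triangleq1,\qquad\alpha_{w+1}\triangleq\chi(z_w/T),\qquad H\triangleq4(C_0+1)T.$$

With $x=(y_1,u_1,\dots,y_W,u_W)$, let $\psi$ be the maximum of the functions

$$f^{w,j}(x)\triangleq-wH+E_w(y_w,z_w;\alpha_w)+c_w^j(y_w),\qquad f^0(x)\triangleq-(W+1)H.\tag{4.1}$$

Copies of $f^0$ and unused variables may be added to increase $m$ and $n$.

For $0\le k\le3$, the $k$th derivatives of $\Gamma$ and of $\chi(\cdot/T)$ have norms at most $CT^{2-k}$ and $CT^{-k}$, respectively. The second and third derivatives of $\Omega_a$ have norms at most $C$ and $C/a$. Each $c^j_w$ has a constant Hessian of norm at most $4\Lambda$. Also $\psi(0)\le-H$. Hence there is an absolute constant $C_1\ge1$ such that every function $f$ in (4.1) satisfies

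$$\|f_{xx}\|\le C_1\sqrt{T/b},\qquad\operatorname{Lip}(f_{xx})\le C_1/T,\qquad\text{and}\qquad\psi(0)-\inf\psi\le C_1WT.\tag{4.2}$$

We first show that an approximately stationary point must lie beyond the exit of the last stage. We then show that a method cannot pass this exit within $N$ points.

**Proposition 4.1:** There is an absolute constant $c_1\in(0,1/4]$ with the following property. Suppose that every stage satisfies Assumption 3.1, that $\ln(2W)\le T$, and that $z_W\le2T$. If $\mu\in\Sigma$ and $\psi(x)-l(x,\mu)\le T/4$, then $\|\nabla_xl(x,\mu)\|>c_1$.

**Proof:** Group the functions by stage, with one more group for the copies of $f^0$. Let $\omega_w$ be the total weight that $\mu$ gives to group $w$. Call a group *good* if its weight is positive and the conditional $\mu$-average of $\psi(x)-f(x)$ over the group is at most $T$. The good groups have total weight at least $3/4$.

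Let $\hat w$ be the first stage with $z_{\hat w}\le2T$. Then $\alpha_w=1$ for $w\le\hat w$. By Proposition 3.4(i),

$$\psi(x)\ge-\hat wH-C_0T.\tag{4.3}$$

Hence the group of $f^0$ is not good.

In a good stage, the conditional multiplier is admissible and $|\Psi_w-wH-\psi(x)|\le T$. Let $\rho_w$ be the corresponding value of $\rho$. The variable $y_w$ occurs only in stage $w$. The variable $z_w$ also occurs in the gain of stage $w+1$, whose derivative with respect to $z_w$ is non-positive. By (3.10), this cannot cancel the derivative from stage $w$. Therefore

$$\|\nabla_xl(x,\mu)\|^2\ge\sum_{w\text{ good}}\omega_w^2\rho_w^2.\tag{4.4}$$

Put $k_w\triangleq|w+\psi(x)/H|$. At most one $w$ has $k_w<1/2$. By (4.3) it satisfies $w\le\hat w$, so $\rho_w\ge c_0$ if it is good.

For a good stage with $k_w\ge1/2$, Proposition 3.4(ii) gives

$$k_wH\le H/4+C_0(T\rho_w+\rho_w^2).$$

Thus $T\rho_w+\rho_w^2\ge2k_wT$, which implies $\rho_w^{-2}\le k_w^{-2}+(k_wT)^{-1}$. The numbers $w+\psi(x)/H$ have unit spacing, so

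$$\sum_{w\text{ good}}\rho_w^{-2}\le c_0^{-2}+2\sum_{i=0}^{W-1}\Big[\frac1{(i+1/2)^2}+\frac1{(i+1/2)T}\Big]\le c_0^{-2}+16.$$

By (4.4) and Cauchy–Schwarz, $3/4\le(c_0^{-2}+16)^{1/2}\|\nabla_xl(x,\mu)\|$. We may take $c_1=\frac12(c_0^{-2}+16)^{-1/2}$. ■

The next proof uses a resisting oracle [1, 12]. Hiding directions by orthogonality is standard. Here we must also hide quadratic terms from the Lagrangian Hessians, and keep the hidden directions close to coordinate vectors.

**Lemma 4.2:** Let $D=\lceil8N/\eta^2\rceil$ and $Q=2NT\lfloor\sqrt m\rfloor+1$. Suppose that

$$m\ge1+W(2D+J+2JQ),\qquad n\ge W(3D+N+1).\tag{4.5}$$

For every Lagrangian Hessian method, the data in (4.1) can be chosen so that every stage satisfies Assumption 3.1 and $z_W=0$ at $x_1,\dots,x_N$.

**Proof:** Start with the terms that do not depend on hidden data: the constants, the terms $\Omega_B(y_w)$, and (3.4)–(3.5). After the method chooses $x_k$, we add further terms. We then answer all questions at $x_k$ using the terms present. It suffices to ensure that each addition leaves the answers at $x_1,\dots,x_{k-1}$ unchanged, for then all answers agree with the completed problem. If the method stops early, repeat its last point.

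Write $k=(w-1)T+t$ with $1\le t\le T$. All components below belong to stage $w$.

*(a) The vector $v_t$.* Let $\Pi$ project onto the span in $\mathbb R^D$ of $v_1,\dots,v_{t-1}$ and the $q$-, $s$- and $p$-components of $x_1,\dots,x_k$. Its trace is at most $4N$. Hence some index $i_t$ has $\|\Pi e_{i_t}\|^2\le4N/D\le\eta^2/2$. Let $v_t$ be the normalization of $(I-\Pi)e_{i_t}$. Then

$$\|v_t-e_{i_t}\|^2\le2\|\Pi e_{i_t}\|^2\le\eta^2.$$

*(b) The projection $P_t$.* For $0\le t'<T$, let $S_{t'}$ project onto the span of $v_1,\dots,v_{t'}$ and the $s$-components of the first $(w-1)T+t'$ points. Let $S_T=I$. Set

$$P_t=S_t-S_{t-1}-v_tv_t^{\mathsf T}.$$

The ranges of the $S_{t'}$ increase, and $v_t$ lies in the range of $S_t-S_{t-1}$. Thus Assumption 3.1(ii) holds. Moreover, $P=I-S_0$ is already known when $t=1$.

*(c) The vector $\xi_t$.* We add the terms with index $t$ to (3.6) and (3.7). By (a) and (b), $\ell_t$ and $P_ts$ vanish at all earlier points. The earlier values and gradients are therefore unchanged.

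For each multiplier requested earlier, require that the coefficients of $\ell_t^2$ and $\|P_ts\|^2$ in the Lagrangian vanish. This imposes at most $2N\lfloor\sqrt m\rfloor$ homogeneous linear equations on $\xi_t$, and leaves the earlier Hessians unchanged. Choose $\xi_t$ to be an extreme point of the solution set in $[-1,1]^Q$. All but at most $2N\lfloor\sqrt m\rfloor$ of its entries equal $\pm1$. The choice of $Q$ then ensures Assumption 3.1(iii).

*(d) The gain and exit terms.* When $t=T$, choose $\zeta_w$ orthogonal to the $u_w$-components of $x_1,\dots,x_k$, and add the exit terms. At these points $\pi=z_w=0$, so the exit terms vanish in a neighborhood of each of them.

When $t=1$, add the gain. If $w=1$, there are no earlier points. If $w>1$, then $z_{w-1}=0$ at every earlier point, so the gain vanishes in a neighborhood of each of them.

Finally, the choice of $\zeta_W$ gives $z_W=0$ at all $N$ points. ■

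**Theorem 4.3:** There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $m\ge\varepsilon^{-20}$ and $n\ge\varepsilon^{-6}$. For every deterministic method as in Definition 4.1, there is a problem **P** with $C^\infty$ functions, satisfying Assumptions 2.1 and 2.2, on which none of the first

$$c\min\{\varepsilon^{-2},\ (\ln m)^{1/3}\varepsilon^{-5/3}\}\tag{4.6}$$

points generated is an $\varepsilon$-Danskin point.

**Proof:** Set

$$W=\Big\lfloor\frac{c_1}{C_1\varepsilon}\Big\rfloor,\qquad b=\min\Big\{W,\Big\lfloor\frac{\ln m}{20}\Big\rfloor\Big\},\qquad T=\lfloor(bW^2)^{1/3}\rfloor.$$

For small $\varepsilon$ we have $1\le b\le T\le W$ and $\ln(2W)\le T$. Moreover, $N=WT$ is at least (4.6) for a suitable $c$.

Choose $D$ and $Q$ as in Lemma 4.2. Since $T^3/b\le W^2$ and $N\le W^2$, (3.1) and (3.2) give

$$D\le CW^4,\qquad J\le Ce^bW^{14/3}\ln W,\qquad Q\le CW^3\sqrt m.$$

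For small $\varepsilon$, the number of functions required in (4.5) is thus at most

$$CW^{26/3}(\ln W)\,m^{11/20}\le\varepsilon^{-9}m^{11/20}\le m.$$

The number of variables required is at most $CW^5\le n$. Hence (4.5) holds.

Replace every function $f$ in (4.1) by

$$\tilde f(x)\triangleq\frac{\varepsilon}{c_1T}f(Tx).$$

Since $C_1\varepsilon/c_1\le1/W$, the three quantities bounded in (4.2) become at most $T^{3/2}/(W\sqrt b)$, $T/W$ and $1$. Each is at most 1, so Assumptions 2.1 and 2.2 hold.

A method applied to the functions $\tilde f$ induces a method for (4.1), with points $Tx_k$. Choose the hidden data for this induced method by Lemma 4.2. Suppose that some $x_k$ with $k\le N$ were an $\varepsilon$-Danskin point of the scaled problem. Then, for some $\mu\in\Sigma$, the unscaled problem would satisfy

$$\|\nabla_xl(Tx_k,\mu)\|\le c_1,\qquad\psi(Tx_k)-l(Tx_k,\mu)\le c_1T\le T/4.$$

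Since $z_W=0$ at $Tx_k$, this contradicts Proposition 4.1. ■

Theorems 2.2 and 4.3, with Proposition A.1(i) below, show that (1.3) is the exact order of the deterministic complexity in the range of Theorem 4.3.

## APPENDIX

The following bounds are known in essence [4, 5, 11, 13, 15]. We include proofs so that all comparisons use the same test (1.2).

**Proposition A.1:** Suppose that Assumptions 2.1 and 2.2 hold and $0<\varepsilon\le1$. An $\varepsilon$-Danskin point can be found using

(i) at most $2\varepsilon^{-2}+1$ points, with values and gradients only;

(ii) at most $12\varepsilon^{-3/2}+2$ points, with values, gradients and all $m$ Hessians.

**Proof:** (i) Let $h$ minimize $\max_j\{f^j(x)+\langle\nabla f^j(x),h\rangle\}+\|h\|^2/2$, with multiplier $\nu\in\Sigma$. The optimal value is $l(x,\nu)-\|\nabla_xl(x,\nu)\|^2/2$, and it bounds $\psi(x+h)$ from above. Unless $(x,\nu)$ satisfies (1.2), the step reduces $\psi$ by at least $\varepsilon^2/2$.

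(ii) Add a cubic term to the model of [14], and let $h$ minimize

$$\max_j\Big\{f^j(x)+\langle\nabla f^j(x),h\rangle+\frac12\langle h,f^j_{xx}(x)h\rangle\Big\}+\frac13\|h\|^3,$$

with multiplier $\nu\in\Sigma$. Taylor's theorem and the optimality conditions give

$$\psi(x+h)\le\psi(x)-\tfrac16\|h\|^3,$$

$$\|\nabla_xl(x+h,\nu)\|\le\tfrac32\|h\|^2,\qquad\psi(x+h)-l(x+h,\nu)\le\tfrac13\|h\|^3.$$

If $\|h\|^2\le2\varepsilon/3$, then $x+h$ is an $\varepsilon$-Danskin point. Otherwise $\psi$ decreases by at least $\varepsilon^{3/2}/12$. ■
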